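\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\ii}{\mathrm{i}}

\title{A Direct Proof of the Limit Theorem for\\ Hilbert-Valued One-Step Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of \citet{LC}: a cross-fitted one-step estimator of a pathwise differentiable Hilbert-valued parameter is asymptotically linear, regular, and asymptotically Gaussian. The hypotheses and conclusions are unchanged. The usual argument passes through a joint central limit theorem, local asymptotic normality, and Le Cam's first and third lemmas. Ours uses none of these. We compute a characteristic function directly under the local alternative, by expanding the square of its root density. Of the three resulting terms, the first gives the variance, the second gives the pathwise derivative, and the third vanishes. The Cauchy--Schwarz and Markov inequalities then control the remainder and yield tightness. We also shorten the proof of the accompanying result on efficient influence functions in reproducing kernel Hilbert spaces.
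\end{abstract}

\section{Introduction}

One-step estimation corrects a plug-in estimator by adding the empirical mean of an estimated efficient influence function (EIF) \citep{Pf,BKRW}. \citet{LC} extended this method to parameters with values in a Hilbert space, and their framework has since been applied to kernel measures of dependence \citep{WSMG}. The central guarantee is their Theorem~2. It shows that, when the EIF is square integrable and two error terms are negligible, the estimator is asymptotically linear, has a Gaussian limit, and is regular, meaning that this limit persists under local perturbations of the data-generating distribution. Their results on efficiency, confidence sets, and local power build on it.

Regularity is the substantial part of this theorem. The original proof applies a central limit theorem in $\cH\times\mathbb{R}$ to the EIF and a score, computes the cross-covariance of the limit with the aid of Fernique's theorem, and then invokes a regularity criterion \citep[Theorem~3 in Section~5.2 of][]{BKRW}. Criteria of this kind are themselves proved in several stages. The log-likelihood ratio is expanded to establish local asymptotic normality, Le Cam's first lemma gives contiguity, and his third lemma converts the joint limit into a limit under the alternative \citep[Chapters~6 and~7 and Lemma~25.23 of][]{vdV}. Current work continues to rely on this route \citep[e.g., Theorem~2.2 of][]{DH}, and it is the simplest earlier route known to us that yields the full theorem.

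Another line of work studies sums directly under the alternative. \citet{BN}, whose aim is closest to ours, replace the third lemma by a truncation argument for real-valued sums, with contiguity as a hypothesis. \citet{OvZ} characterize contiguity of product measures using Hellinger distances. In finite dimensions, regularity can also be obtained under a continuity condition on the second moment of the influence function along submodels \citep[Theorem~2.2 of][]{Newey}. No such condition is available here, as the EIF need not even be integrable under the alternative.

In this work, we observe that quadratic mean differentiability is already in the form needed to compute characteristic functions under the alternative. Expanding a squared root density is a familiar way to differentiate an expectation \citep[Section~I.7 of][]{IH}, and Lemma~S5 of \citet{LC} uses it for bounded EIFs. We apply it to the function $\exp(\ii n^{-1/2}f)-1$, which is bounded whatever $f$ may be. We have not seen regularity proved in this way, although there is an analogue in quantum statistics, where local perturbations of a pure state are shown to have Gaussian limits by working directly with state vectors \citep{BGN}.

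Our contributions are the following:
\begin{enumerate}
\item We obtain both the Gaussian limit and its shift under local alternatives from one three-term identity.
\item We combine this identity with a second-moment bound to prove Theorem~2 of \citet{LC} at full strength. No central limit theorem or result from asymptotic statistics is invoked.
\item We give a brief proof of their Theorem~1, which supplies the required EIF in a reproducing kernel Hilbert space (RKHS).
\end{enumerate}
The appendix contains complete proofs.

\section{Pathwise differentiability and the one-step estimator}

\subsection{Notation}\label{sec:notation}

The model $\cP$ consists of distributions on a Polish space $\cZ$ that are dominated by a $\sigma$-finite measure $\lambda$. We observe independent draws $Z_1,\dots,Z_n$ from $P_0\in\cP$, with empirical distribution $P_n$. We write $Qf$ for $\int f\,dQ$, $Q^n$ for the $n$-fold product of $Q$, and $\ii$ for the imaginary unit. Statistics are Borel functions on $\cZ^n$, and $o_p$ always refers to sampling from $P_0$.

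The real separable Hilbert space $\cH$ has inner product $\langle\cdot,\cdot\rangle$, norm $\|\cdot\|$, and orthonormal basis $(h_k)_{k=1}^\infty$, padded with zeros if $\cH$ is finite-dimensional. The space $L^2(P;\cH)$ consists of the measurable maps $\phi:\cZ\to\cH$ with $P\|\phi\|^2<\infty$. Weak convergence is denoted by $\rightsquigarrow$.

Besides Slutsky's lemma, we use one standard fact about weak convergence. Let $W_n$ be $\cH$-valued random variables such that
\begin{enumerate}[label=(\alph*)]
\item for each $\delta>0$, some compact set $E$ satisfies $\limsup_n\Pr(W_n\notin E)\le\delta$; and
\item $\mathbb{E}\exp(\ii\langle h,W_n\rangle)\to\chi(h)$ for each $h\in\cH$.
\end{enumerate}
Then $W_n$ converges weakly to a tight limit, whose law is the only one with characteristic function $\chi$. Indeed, each Borel law on $\cH$ is tight, so (a) and Prokhorov's theorem make the sequence relatively compact \citep[Theorems~1.3 and~5.1 of][]{Bill}. Since characteristic functions determine laws on $\cH$ \citep[Chapter~1 of][]{DP}, (b) identifies all subsequential limits.

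\subsection{Pathwise differentiability and regularity}

We follow the definitions of \citet{LC}. Let $q:=(dP_0/d\lambda)^{1/2}$. A submodel $\{P_\epsilon:\epsilon\in[0,\delta)\}\subset\cP$ starting at $P_0$ is quadratic mean differentiable with score $s\in L^2(P_0)$ if
\begin{equation}\label{eq:qmd}
\big\|(dP_\epsilon/d\lambda)^{1/2}-q-\epsilon sq/2\big\|_{L^2(\lambda)}=o(\epsilon).
\end{equation}
The closed linear span of all scores is the tangent space $\dot{\cP}_0$. Its elements have mean zero, because differentiating $\|(dP_\epsilon/d\lambda)^{1/2}\|_{L^2(\lambda)}^2=1$ at $\epsilon=0$ gives $P_0s=0$.

A parameter $\nu:\cP\to\cH$ is pathwise differentiable at $P_0$ if some bounded linear map $\dot\nu_0:\dot{\cP}_0\to\cH$ satisfies
\begin{equation}\label{eq:pd}
\|\nu(P_\epsilon)-\nu(P_0)-\epsilon\dot\nu_0(s)\|=o(\epsilon)
\end{equation}
along every such submodel. Let $\dot\nu_0^*:\cH\to\dot{\cP}_0$ be the adjoint of this map. An EIF at $P_0$ is a function $\phi_0:\cZ\to\cH$ such that, for all $z$ outside a single $P_0$-null set,
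\begin{equation}\label{eq:eif}
\dot\nu_0^*(h)(z)=\langle h,\phi_0(z)\rangle\quad\text{for every }h\in\cH.
\end{equation}
We fix a Borel version of $\phi_0$ defined on all of $\cZ$. EIFs at other distributions are defined in the same way.

An estimator $\widetilde\nu_n$ is regular at $P_0$ if there is one tight law on $\cH$ to which $n^{1/2}[\widetilde\nu_n-\nu(P_{\epsilon_n})]$ converges weakly under $P_{\epsilon_n}^n$, for every submodel satisfying \eqref{eq:qmd} and every sequence $\epsilon_n=O(n^{-1/2})$.

\subsection{Cross-fitted one-step estimation}

Let $n$ be even and split the sample into two halves. For $j\in\{1,2\}$, let $\widehat P_n^j\in\cP$ be an estimate of $P_0$ computed from half $j$, let $\phi_n^j$ be the EIF at $\widehat P_n^j$, and let $P_n^j$ be the empirical distribution of the other half. The estimator and its remainder and drift terms are
\[
\bar\nu_n:=\frac12\sum_{j=1}^2\big[\nu(\widehat P_n^j)+P_n^j\phi_n^j\big],\qquad
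\mathcal R_n^j:=\nu(\widehat P_n^j)+P_0\phi_n^j-\nu(P_0),\qquad
\mathcal D_n^j:=(P_n^j-P_0)(\phi_n^j-\phi_0).
\]

\section{Performance guarantees when there is an EIF}\label{sec:main}

\subsection{Sample means under local alternatives}

Consider distributions $Q_n\ll\lambda$ with root densities $q_n:=(dQ_n/d\lambda)^{1/2}$ such that, for some $g\in L^2(P_0)$,
\begin{equation}\label{eq:local}
u_n:=n^{1/2}(q_n-q)\longrightarrow gq/2\quad\text{in }L^2(\lambda).
\end{equation}
Here $n$ may run through any infinite set of positive integers, and we do not assume that $Q_n\ll P_0$. If $n^{1/2}\epsilon_n\to t$, then \eqref{eq:qmd} shows that $Q_n=P_{\epsilon_n}$ satisfies \eqref{eq:local} with $g=ts$.

This condition gives no control of moments under $Q_n$. For instance, $Q_n=(1-n^{-2})P_0+n^{-2}Q$ satisfies it with $g=0$ for every $Q\ll\lambda$, however heavy its tails. It does control characteristic functions.

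\begin{lemma}[Characteristic function under a local alternative]\label{lem:cf}
Suppose \eqref{eq:local} holds. If $f:\cZ\to\mathbb{R}$ is measurable with $P_0f=0$ and $P_0f^2<\infty$, then
\[
\big[Q_n\exp(\ii n^{-1/2}f)\big]^n\longrightarrow\exp\big\{\ii P_0(fg)-\tfrac12P_0f^2\big\}.
\]
\end{lemma}

To see why, put $e_n:=\exp(\ii n^{-1/2}f)-1$ and expand $q_n^2=(q+n^{-1/2}u_n)^2$. This gives the exact identity
\begin{equation}\label{eq:key}
nQ_ne_n=nP_0e_n+2\int(n^{1/2}e_nq)\,u_n\,d\lambda+\int e_nu_n^2\,d\lambda .
\end{equation}
In the appendix, dominated convergence shows that the terms on the right tend to $-P_0f^2/2$, $\ii P_0(fg)$, and $0$.

The remainder and drift terms will only be assumed small under $P_0$. The next lemma carries such statements over to $Q_n$.

\begin{lemma}[Rare events remain rare]\label{lem:transfer}
Suppose \eqref{eq:local} holds. There are a constant $C<\infty$ and a sequence $\eta_n\to0$ such that, for every $n$ and every Borel set $A\subseteq\cZ^n$,
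\[
Q_n^n(A)\le C\,P_0^n(A)^{1/2}+\eta_n .
\]
\end{lemma}

The contiguity that this implies is classical, and is a special case of the criterion of \citet{OvZ}. We prove the inequality by the standard device of truncating a likelihood ratio and applying Cauchy--Schwarz.

\subsection{Guarantees for the one-step estimator}

\begin{theorem}[Asymptotic linearity, regularity, and Gaussian limit; Theorem~2 of \citealp{LC}]\label{thm:main}
Let $\nu$ be pathwise differentiable at $P_0$ and have an EIF $\phi_0\in L^2(P_0;\cH)$. If $\mathcal R_n^j$ and $\mathcal D_n^j$ are $o_p(n^{-1/2})$ for $j\in\{1,2\}$, then all of the following hold:
\begin{enumerate}[label=(\roman*)]
\item\label{it:al} $\bar\nu_n-\nu(P_0)=P_n\phi_0+o_p(n^{-1/2})$;
\item\label{it:clt} $n^{1/2}[\bar\nu_n-\nu(P_0)]\rightsquigarrow\bH$ under $P_0^n$, for a tight Gaussian element $\bH$ of $\cH$ satisfying $\langle h,\bH\rangle\sim N(0,P_0\langle h,\phi_0\rangle^2)$ for all $h\in\cH$;
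\item\label{it:reg} $\bar\nu_n$ is regular at $P_0$.
\end{enumerate}
\end{theorem}

Part \ref{it:al} follows from the same algebraic decomposition as in the original proof. We prove the other two parts together. Lemma~\ref{lem:cf} shows that a local alternative shifts $n^{1/2}P_n\phi_0$ by $t\dot\nu_0(s)$, and by \eqref{eq:pd} the rescaled estimand moves by the same amount. Tightness under $P_0$ follows from the classical device of applying Markov's inequality to a compact ellipsoid. As is customary in contiguity arguments, Lemma~\ref{lem:transfer} then transfers both tightness and the negligibility of the error terms to the alternative.

\section{Existence of the EIF in a reproducing kernel Hilbert space}\label{sec:rkhs}

This section is not needed for Theorem~\ref{thm:main}, but gives a way to check its first hypothesis. As in \citet{LC}, versions of the functions $\dot\nu_0^*(h)$ are chosen to form a separable process. That is, there is a countable dense set $\cH'\subseteq\cH$ such that, for all $z$ outside one null set and all $h\in\cH$, some sequence $h_m'\to h$ in $\cH'$ satisfies $\dot\nu_0^*(h_m')(z)\to\dot\nu_0^*(h)(z)$.

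Let $\cG$ be a closed subspace of $\cH$ that contains the range of $\dot\nu_0$, such as $\cH$ itself or the local parameter space of \citet{LC}. When $\cG$ is an RKHS with feature map $x\mapsto K_x$, let $\tilde\phi_0(z)$ denote the function $x\mapsto\dot\nu_0^*(K_x)(z)$.

\begin{theorem}[The EIF in an RKHS; Theorem~1 of \citealp{LC}]\label{thm:rkhs}
Let $\nu$ be pathwise differentiable at $P_0$ and let $\cG$ be an RKHS.
\begin{enumerate}[label=(\roman*)]
\item Any EIF of $\nu$ at $P_0$ equals $\tilde\phi_0$ almost surely.
\item If $\tilde\phi_0\in L^2(P_0;\cG)$, then $\tilde\phi_0$ is an EIF of $\nu$ at $P_0$.
\end{enumerate}
\end{theorem}

The original proof of (ii) interchanges Bochner integrals and inner products to test against the tangent space and its complement. We replace that calculation by the observation that two bounded operators agree on a set with dense span. Part (i) and the final use of separability follow the original argument.

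\section{Discussion}

The proof of Theorem~\ref{thm:main} uses only three properties of $\phi_0$: it is square integrable, it has mean zero, and $P_0(s\phi_0)=\dot\nu_0(s)$ for every score $s$. It therefore establishes the regularity of any asymptotically linear estimator whose influence function has these properties, including the inefficient one-step estimators in Appendix~H of \citet{LC}.

The simplification is possible because the leading term is a sum of independent variables, so that its characteristic function factors under the alternative. Le Cam's third lemma does not require this structure, and remains the appropriate tool for statistics that lack it. We also do not reprove the convolution theorem, which \citet{LC} cite after their theorem in order to interpret the limit $\bH$ as optimal.

\begin{thebibliography}{}

\bibitem[Behnen and Neuhaus(1975)]{BN}
Behnen, K. and G.~Neuhaus (1975).
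A central limit theorem under contiguous alternatives.
\emph{The Annals of Statistics} 3(6), 1349--1353.

\bibitem[Bickel et~al.(1993)]{BKRW}
Bickel, P.~J., C.~A.~J. Klaassen, Y.~Ritov, and J.~A. Wellner (1993).
\emph{Efficient and Adaptive Estimation for Semiparametric Models}.
Johns Hopkins University Press.

\bibitem[Billingsley(1999)]{Bill}
Billingsley, P. (1999).
\emph{Convergence of Probability Measures} (2nd ed.). Wiley.

\bibitem[Butucea et~al.(2017)]{BGN}
Butucea, C., M.~Gu\c{t}\u{a}, and M.~Nussbaum (2017).
Local asymptotic equivalence of pure quantum states ensembles and quantum Gaussian white noise.
arXiv:1705.03445.

\bibitem[Da~Prato(2006)]{DP}
Da~Prato, G. (2006).
\emph{An Introduction to Infinite-Dimensional Analysis}. Springer.

\bibitem[Dette and Han(2026)]{DH}
Dette, H. and F.~Han (2026).
Efficient estimation of measures of functional dependence.
arXiv:2610.25421.

\bibitem[Ibragimov and Has'minskii(1981)]{IH}
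Ibragimov, I.~A. and R.~Z. Has'minskii (1981).
\emph{Statistical Estimation: Asymptotic Theory}. Springer.

\bibitem[Luedtke and Chung(2024)]{LC}
Luedtke, A. and I.~Chung (2024).
One-step estimation of differentiable Hilbert-valued parameters.
\emph{The Annals of Statistics} 52(4). Numbering follows arXiv:2303.16711.

\bibitem[Newey(1990)]{Newey}
Newey, W.~K. (1990).
Semiparametric efficiency bounds.
\emph{Journal of Applied Econometrics} 5(2), 99--135.

\bibitem[Oosterhoff and van Zwet(1975)]{OvZ}
Oosterhoff, J. and W.~R. van Zwet (1975).
A note on contiguity and Hellinger distance.
Report SW 36/75, Mathematisch Centrum, Amsterdam.

\bibitem[Pfanzagl(1982)]{Pf}
Pfanzagl, J. (1982).
\emph{Contributions to a General Asymptotic Statistical Theory}. Springer.

\bibitem[van~der Vaart(1998)]{vdV}
van~der Vaart, A.~W. (1998).
\emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Wornbard et~al.(2026)]{WSMG}
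Wornbard, J., Z.~Shen, D.~Meunier, and A.~Gretton (2026).
Semiparametrically efficient inference for kernel measures of noise heterogeneity.
arXiv:2605.27526.

\end{thebibliography}

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section*{Appendix}

\section{Proofs of the results in the main text}

\subsection{Proofs for Section~\ref{sec:main}}

Both lemmas use the following consequence of \eqref{eq:local}. If measurable functions $w_n$ satisfy $|w_n|\le2$ everywhere and $w_n\to0$ in $P_0$-probability, then
\begin{equation}\label{eq:small}
\int|w_n|u_n^2\,d\lambda\le4\|u_n-gq/2\|_{L^2(\lambda)}^2+\tfrac12P_0(|w_n|g^2)\longrightarrow0,
\end{equation}
by the inequality $(a+b)^2\le2a^2+2b^2$ and dominated convergence.

\begin{proof}[Proof of Lemma~\ref{lem:cf}]
We take the three terms on the right of \eqref{eq:key} in turn. Since $P_0f=0$, the first equals $P_0[ne_n-\ii n^{1/2}f]$. The integrand tends pointwise to $-f^2/2$ and has modulus at most $f^2/2$, so this term tends to $-P_0f^2/2$. Next, $n^{1/2}e_n\to\ii f$ pointwise and $|n^{1/2}e_n|\le|f|$, so $n^{1/2}e_nq\to\ii fq$ in $L^2(\lambda)$. By \eqref{eq:local}, the second term therefore tends to $\ii P_0(fg)$. The third tends to zero by \eqref{eq:small} with $w_n=e_n$. Hence $nQ_ne_n\to c:=\ii P_0(fg)-P_0f^2/2$, and so $(1+Q_ne_n)^n\to e^c$.
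\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Let $b:=\sup_n\|u_n\|_{L^2(\lambda)}^2<\infty$ and $B_n:=\{q_n>2q\}$. On $B_n$ we have $q\le q_n/2\le q_n-q=n^{-1/2}u_n$. Thus $P_0(B_n)\le b/n\to0$, and \eqref{eq:small} with $w_n=1_{B_n}$ gives
\[
\eta_n:=nQ_n(B_n)\le4\int_{B_n}u_n^2\,d\lambda\longrightarrow0 .
\]
Let $\ell_n:=\min(q_n/q,2)^2$, with $\ell_n:=0$ where $q=0$. Since $P_0\ell_n\le1$ and $|\min(x,2)^2-1|\le3|x-1|$ for $x\ge0$,
\[
P_0\ell_n^2\le1+P_0(\ell_n-1)^2\le1+9b/n .
\]
Outside $B_n$ we have $q_n^2=\ell_nq^2$. Separating off the event that some observation falls in $B_n$ and applying Cauchy--Schwarz yields
\[
Q_n^n(A)\le\eta_n+\int_A\prod_{m=1}^n\ell_n(z_m)\,dP_0^n
\le\eta_n+(P_0\ell_n^2)^{n/2}P_0^n(A)^{1/2}
\le\eta_n+e^{9b/2}P_0^n(A)^{1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $h\in\cH$, let $f_h:=\langle h,\phi_0\rangle$. By \eqref{eq:eif}, $f_h=\dot\nu_0^*(h)\in\dot{\cP}_0$, and so
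\begin{equation}\label{eq:grad}
P_0f_h=0\quad\text{and}\quad P_0(f_hs)=\langle h,\dot\nu_0(s)\rangle\quad\text{for every score }s.
\end{equation}
In particular $P_0\phi_0=0$, so that $\mathcal R_n^j+\mathcal D_n^j=\nu(\widehat P_n^j)+P_n^j\phi_n^j-\nu(P_0)-P_n^j\phi_0$. Averaging over $j$ gives
\begin{equation}\label{eq:lin}
n^{1/2}[\bar\nu_n-\nu(P_0)]=S_n+r_n,\qquad S_n:=n^{1/2}P_n\phi_0,\qquad
r_n:=\frac{n^{1/2}}{2}\sum_{j=1}^2(\mathcal R_n^j+\mathcal D_n^j)=o_p(1).
\end{equation}
This proves \ref{it:al}.

Now fix a submodel with score $s$ and a sequence $\epsilon_n=O(n^{-1/2})$. Suppose for the moment that $n^{1/2}\epsilon_n\to t$, so that $Q_n:=P_{\epsilon_n}$ satisfies \eqref{eq:local} with $g=ts$. We check conditions (a) and (b) of Section~\ref{sec:notation} for $W_n:=S_n-t\dot\nu_0(s)$ under $Q_n^n$.

For (a), note that $\sum_kP_0f_{h_k}^2=P_0\|\phi_0\|^2<\infty$. We may thus choose weights $1\le a_k\uparrow\infty$ that grow slowly enough for $V:=\sum_ka_kP_0f_{h_k}^2$ to be finite. The ellipsoid $E_M:=\{h:\sum_ka_k\langle h_k,h\rangle^2\le M\}$ is compact, since it is closed and bounded and its elements satisfy $\sum_{k>m}\langle h_k,h\rangle^2\le M/a_m$ for all $m$. As $P_0^n\langle h_k,S_n\rangle^2=P_0f_{h_k}^2$, Markov's inequality gives $P_0^n(S_n\notin E_M)\le V/M$. Lemma~\ref{lem:transfer} then gives
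\[
\limsup_nQ_n^n(S_n\notin E_M)\le C(V/M)^{1/2},
\]
so (a) holds with $E=E_M-t\dot\nu_0(s)$ and $M$ large. For (b), independence, Lemma~\ref{lem:cf}, and \eqref{eq:grad} give
\[
Q_n^n\exp(\ii\langle h,W_n\rangle)
=e^{-\ii t\langle h,\dot\nu_0(s)\rangle}\big[Q_n\exp(\ii n^{-1/2}f_h)\big]^n
\longrightarrow\exp\big(-\tfrac12P_0f_h^2\big).
\]
Hence $W_n\rightsquigarrow\bH$ under $Q_n^n$, where $\bH$ is tight and has the characteristic function on the right. Its law does not depend on the submodel or on $(\epsilon_n)$. Replacing $h$ by its real multiples shows that $\langle h,\bH\rangle\sim N(0,P_0f_h^2)$.

By \eqref{eq:lin},
\[
n^{1/2}[\bar\nu_n-\nu(P_{\epsilon_n})]
=W_n+r_n-\big\{n^{1/2}[\nu(P_{\epsilon_n})-\nu(P_0)]-t\dot\nu_0(s)\big\}.
\]
The term in braces tends to zero by \eqref{eq:pd}, and $r_n\to0$ in $Q_n^n$-probability by Lemma~\ref{lem:transfer}. By Slutsky's lemma, the left-hand side converges weakly to $\bH$ under $P_{\epsilon_n}^n$.

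If $n^{1/2}\epsilon_n$ is merely bounded, every subsequence has a further subsequence along which it converges. The limit law is that of $\bH$ along each of these, and hence along the whole sequence. This proves \ref{it:reg}. Taking the constant submodel $P_\epsilon=P_0$ proves \ref{it:clt}.
\end{proof}

\subsection{Proof for Section~\ref{sec:rkhs}}

\begin{proof}[Proof of Theorem~\ref{thm:rkhs}]
Since $\cG$ contains the range of $\dot\nu_0$, the operator $\dot\nu_0^*$ vanishes on $\cG^\perp$.

For (i), let $\phi_0$ be an EIF. Applying \eqref{eq:eif} to a countable dense subset of $\cG^\perp$ shows that $\phi_0(z)\in\cG$ almost surely. Outside a single null set, the reproducing property and \eqref{eq:eif} then give $\phi_0(z)(x)=\langle K_x,\phi_0(z)\rangle=\tilde\phi_0(z)(x)$ for all $x$.

For (ii), Cauchy--Schwarz shows that $h\mapsto\langle h,\tilde\phi_0\rangle$ is a bounded linear map from $\cH$ to $L^2(P_0)$. It agrees with $\dot\nu_0^*$ at each $K_x$, by the reproducing property, and on $\cG^\perp$, where both vanish. These elements span a dense subspace of $\cH$, so the two operators are equal. Consequently, outside a single null set, $\dot\nu_0^*(h)(z)=\langle h,\tilde\phi_0(z)\rangle$ for all $h$ in the countable set $\cH'$. Passing to the limit along the sequences provided by separability extends this equality to all $h\in\cH$, which is \eqref{eq:eif}.
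\end{proof}

\end{document}
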